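# Causes for Datalog Query Answers: Boundedness Dichotomies for Typed and One-Way Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether a tuple is an actual cause for a query answer is tractable for unions of conjunctive queries. Bertossi and Salimi exhibited a Datalog query for which it is NP-complete in data. We classify, query by query, two classes of Boolean Datalog programs that allow arbitrary arities and non-linear recursion: *typed* programs, whose variables range over unary relations, and *one-way* programs, which include chain programs and unions of conjunctive regular path queries. With exogenous tuples allowed, and assuming FPT ≠ W[1], causality for such a query is tractable exactly when the query is bounded. If an unbounded query in these classes is definable in monadic second-order logic, as monadic and guarded programs are, the problem is NP-complete. When the candidate causes are domain elements instead of tuples, the same classification holds for all Boolean Datalog queries. For tuples some restriction is needed, because undirected reachability is unbounded and tractable.

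## 1. Introduction

A user who receives an unexpected query answer may want to know which data produced it. Query-answer causality, due to Meliou et al. [18], makes this question precise. The database is divided into *endogenous* tuples, which may be questioned, and *exogenous* tuples, which may not. An endogenous tuple is an *actual cause* if, possibly after other endogenous tuples have been deleted, the answer holds with it and fails without it.

Causes can be recognized in polynomial time for every union of conjunctive queries (UCQ). Through a connection with abduction, Bertossi and Salimi showed that the problem is NP-complete in data for Datalog [5, Proposition 7]. Their lower bound says that *some* program is hard, and leaves open which programs are.

The closest answer we know of is by Khalil and Kimelfeld [15]. They study whether an edge has a non-zero Shapley value, which amounts to being an actual cause. For conjunctive regular path queries without projection and without redundant atoms, they prove NP-completeness whenever some atom has an infinite language. They also treat vertices in place of edges. Other work gives lower bounds for whole rule languages [8], studies combined complexity [6], or describes Datalog causes through minimal supports [20].

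For probabilistic query evaluation, Amarilli and Ceylan [3] proved that every unbounded homomorphism-closed query over a binary schema is #P-hard. Hardness of counting does not transfer to causality, as Example 2 will show. Still, their operations of dissociating and iterating an edge, and their case distinction on whether iteration preserves the query, inspired our constructions. We need versions that work in any arity and act on long regions of a database.

Our results are the following. They concern data complexity, with exogenous tuples allowed as in [5].

1. For every typed or one-way Boolean Datalog query, tuple causality is tractable if the query is bounded. Otherwise it is intractable, unless FPT = W[1].
2. For unbounded queries in these classes that are definable in monadic second-order logic, the problem is NP-complete. This covers the program used in [5], and all unbounded unions of conjunctive regular path queries with projection and without inverse edges.
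3. For causality of domain elements, both statements hold for all Boolean Datalog queries, without the typed or one-way restriction.
4. For an arbitrary Boolean Datalog query, and assuming FPT ≠ W[1], tractable tuple causality implies that all sufficiently long supports can be stretched indefinitely.

Section 2 contains preliminaries, and Section 3 states the main theorems. Section 4 extracts long supports from unbounded queries. Section 5 turns them into reachability problems and proves the theorems. Section 6 discusses consequences and limits. Two proofs are given in the Appendix.

## 2. Preliminaries

A *Boolean Datalog query* $\Pi$ is a positive program without built-in predicates, possibly with constants, and with a propositional goal $\mathit{ans}$. An answer to a non-Boolean query is treated by placing its constants in the goal rule. An *instance* is a finite set of tuples over the extensional schema of $\Pi$. The values occurring in it are its *elements*.

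An instance $D$ is a *support* if $\Pi\cup D\models\mathit{ans}$. It is *minimal* if no proper subset is a support. Homomorphisms fix the constants of $\Pi$, and $D\to D'$ means that a homomorphism exists. The query is *bounded* if it is equivalent to a UCQ.

The *Gaifman graph* of an instance joins elements that share a tuple. Tree-width and tree-depth refer to this graph. We also draw an *arc* from the first argument of each tuple to each of its other arguments.

We use three standard facts [1, 2, 19].

- **(F1)** Supports are recognizable in polynomial time. If $D$ is a support and $D\to D'$, then $D'$ is a support.
- **(F2)** Every support receives a homomorphism from a support whose tree-width is bounded in terms of $\Pi$, namely the unfolding of a derivation.
- **(F3)** If every support receives a homomorphism from a support of tree-depth at most a fixed $t$, then $\Pi$ is bounded. Indeed, there are only finitely many instances of tree-depth at most $t$ up to homomorphic equivalence.

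We call $\Pi$ *MSO-definable* if its supports are defined by a sentence that quantifies over elements, sets of elements, and sets of tuples of the instance. Examples are monadic programs, guarded programs (each rule has an extensional body atom containing all its variables), and unions of conjunctive regular path queries.

The Clique problem asks whether a graph $C$ has a clique of size $k$. It is NP-complete. Unless FPT = W[1], it has no algorithm running in time $f(k)|C|^{O(1)}$ with $f$ computable [11].

## 3. Causality and Boundedness

### 3.1. The decision problems

**Definition 1** [18, 5]. Let $D=D^n\cup D^x$ be partitioned into endogenous and exogenous tuples. A tuple $\tau\in D^n$ is an *actual cause* if, for some $\Gamma\subseteq D^n$, the instance $D\setminus\Gamma$ is a support and $D\setminus(\Gamma\cup\{\tau\})$ is not. The problem $\mathcal{CDP}(\Pi)$ asks, given the partitioned instance and $\tau$, whether $\tau$ is an actual cause. ∎

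The element version $\mathcal{ECDP}(\Pi)$ is defined in the same way. Its input designates a set of endogenous values, none of them a constant of $\Pi$. Both $\tau$ and $\Gamma$ are taken from that set, and deleting a value deletes every tuple that contains it.

### 3.2. Typed and one-way programs

**Definition 2.** (a) $\Pi$ is *typed* if every variable of every rule occurs, in the body of that rule, in a unary extensional atom or in an intensional atom.

(b) $\Pi$ is *one-way* if $\mathit{ans}$ occurs in no body, and every rule for another predicate is constant-free and has the form $P(x_0,\bar x)\leftarrow A_1,\dots,A_m$, where:

- the head variables are distinct;
- the first argument of each $A_i$ is $x_0$ or occurs in an earlier body atom;
- the other arguments of $A_i$ are distinct variables, different from $x_0$, that occur in no earlier body atom.

The rules for $\mathit{ans}$ are otherwise unrestricted. ∎

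Any program becomes typed when its variables are made to range over entity tables, such as $\mathit{Person}$ or $\mathit{Node}$. One-way programs express all unions of conjunctions of regular or context-free path queries without inverse edges, with projection and constants.

**Theorem 1.** *Let $\Pi$ be a Boolean Datalog query that is typed or one-way.*

*(a) If $\Pi$ is bounded, $\mathcal{CDP}(\Pi)$ is in PTIME.*

*(b) If $\Pi$ is unbounded, $\mathcal{CDP}(\Pi)$ is not in PTIME, unless FPT = W[1].*

*(c) If $\Pi$ is unbounded and MSO-definable, $\mathcal{CDP}(\Pi)$ is NP-complete under many-one reductions.*

**Theorem 2.** *With $\mathcal{ECDP}$ in place of $\mathcal{CDP}$, statements (a)–(c) hold for every Boolean Datalog query.*

Part (a) is the known tractability of UCQs. The contribution lies in (b) and (c).

**Example 1.** With its hypotheses stored in an extensional predicate $H$ and a single observation $o$, the hard program of [5] reads
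$$T(x)\leftarrow H(x),\qquad T(x_0)\leftarrow R(x_0,x_1,x_2,x_3),T(x_1),T(x_2),T(x_3),\qquad \mathit{ans}\leftarrow T(o).$$
It is one-way, monadic and unbounded, so Theorem 1(c) applies. ∎

**Example 2.** Undirected reachability between constants $s$ and $t$ is the unbounded query
$$P(s)\leftarrow,\qquad P(y)\leftarrow P(x),E(x,y),\qquad P(y)\leftarrow P(x),E(y,x),\qquad \mathit{ans}\leftarrow P(t).$$
After contracting the exogenous edges, the causes are the edges on simple $s$–$t$ paths. A flow computation finds them, so the hypothesis of Theorem 1 cannot be dropped. Adding $\mathit{Node}(y)$ to both recursive rules makes the program typed, and its causality problem NP-complete. ∎

An instance is a *forest over $Z$* if $Z$ contains the constants of $\Pi$, every element outside $Z$ has at most one occurrence as a non-first argument, and no directed cycle avoids $Z$.

**Lemma 1.** *If $\Pi$ is one-way, there is a constant $c$ with the following property. Every support receives a homomorphism from a support that is a forest over some $Z$ with $|Z|\le c$, and in which every element is reachable from $Z$.*

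**Proof:** Unfold a derivation using fresh variables. By induction, each intensional atom in the goal rule unfolds into a directed tree rooted at its first argument, in which every other variable occurs exactly once as a non-first argument. The goal rule identifies only nodes named by its own terms. Let $Z$ consist of those terms and the constants of $\Pi$. ∎

## 4. Unboundedness and Long Supports

### 4.1. Bands and their lifts

**Definition 3.** A *band of length $N$* is an instance $M$ with a partial map $\lambda$ from its elements to $\{0,\dots,N\}$. The map is undefined on the constants of $\Pi$, and its values within any tuple differ by at most one. Elements in its domain are *graded*, and the others are *fixed*. An element $x$ is *inner* if $0<\lambda(x)<N$. ∎

Let $H$ be an undirected graph with distinct terminals $s,t$. A *placement* of a tuple $\theta\in M$ assigns a vertex $p(x)$ of $H$ to each graded element $x$ of $\theta$. Elements of grade $0$ must go to $s$, elements of grade $N$ must go to $t$, and any two assigned vertices must be equal or adjacent.

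The *lift* $M[H]$ contains, for every tuple and every placement, the tuple obtained by replacing each graded $x$ with $(x,p(x))$. Related products with paths are used in the study of first-order constraint satisfaction problems [17].

The *split* of $M$ is its lift to the edgeless graph on $\{s,t\}$. It has two sides that share only fixed elements. The $s$-side lacks grade $N$, and the $t$-side lacks grade $0$.

**Definition 4.** A band is *critical* if it is a support and its split is not. It is *forward* if its graded elements span no directed cycle and no arc leads from a fixed element to an inner element. ∎

**Example 3.** Let $M=\{S(a_0),E(a_0,a_1),\dots,E(a_{N-1},a_N),T(a_N)\}$, with $N\ge3$ and $\lambda(a_i)=i$. This band is critical for both directed and undirected reachability from $S$ to $T$. Its lift to an $s$–$t$ path with more than $N$ edges is a support only for the undirected query. ∎

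### 4.2. Critical bands from unbounded queries

We need the splitter game of Grohe, Kreutzer and Siebertz. Fix a radius $N$ and a number $m$. The empty graph has *rank* $0$. A graph has rank at most $\ell$ if, from the subgraph induced by any ball of radius $N$, one can delete at most $m$ vertices and obtain a graph of rank at most $\ell-1$. Passing to a subgraph does not increase the rank.

By [13, Theorem 4.2], for every nowhere dense class and every $N$, there are $m$ and $\ell$ such that all graphs in the class have rank at most $\ell$. This applies to classes of bounded tree-width.

**Proposition 1.** *An unbounded Boolean Datalog query has a critical band of every length $N\ge1$. If the query is one-way, the band can be chosen forward.*

**Proof:** Suppose there is no critical band of length $N$, so that splitting a band of this length preserves being a support. Fix $m$ for the class of supports in (F2).

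*Claim.* Let $M$ be a support, and let $X$ be a set of elements that contains no constant of $\Pi$ and induces a graph of rank at most $\ell$. Then $X$ can be replaced by a set of tree-depth at most $\ell m$. More precisely, there are a support $M'$ and a homomorphism $h:M'\to M$ such that $h^{-1}(X)$ induces a graph of tree-depth at most $\ell m$, and $h$ is the identity elsewhere.

We use induction on $\ell$. The case $\ell=0$ is trivial. For $\ell>0$, start with $Y=X$ and repeat the following step while $Y\ne\emptyset$.

Choose $x\in Y$. Grade each $y\in Y$ by the minimum of $N$ and its distance from $x$ in the graph induced by $Y$. Leave all other elements fixed, and pass to the split. Set aside the graded elements on the $s$-side as a *piece*. Continue with those on the $t$-side, which are copies of elements of $Y\setminus\{x\}$, as the new $Y$.

The process ends with a support that projects to $M$, in which $X$ has been replaced by pairwise non-adjacent pieces. The graph of each piece embeds in a ball of radius $N$ of the graph on $X$. Hence each piece has rank at most $\ell-1$ once at most $m$ of its elements are left out.

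Apply the induction hypothesis to the remaining elements of each piece in turn. Each application is the identity elsewhere, so it creates no edges within other pieces or between pieces. Every piece ends with tree-depth at most $m+(\ell-1)m$. This proves the claim.

Apply the claim to the supports in (F2), with $X$ consisting of all elements other than the constants of $\Pi$. By (F3), $\Pi$ is bounded, a contradiction.

Now let $\Pi$ be one-way, and suppose there is no forward critical band of length $N$. Take a support $E$ that is a forest over $Z$, as in Lemma 1. The *depth* of $x\notin Z$ is the number of elements on the longest directed path that ends in $x$ and avoids $Z$. Arcs outside $Z$ increase the depth by exactly one, and arcs leaving $Z$ end at depth one.

Let $E_i$ be the union, disjoint except for $Z$, of copies of the following induced subinstances of $E$:

- for each $1\le j<i$, the one on $Z$ and the elements of depth in $[j,j+N)$;
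- the one on $Z$ and the elements of depth at least $i$.

Grade the elements of the last copy outside $Z$ by $\min(\mathrm{depth}-i,N)$. This is a forward band, and its split is $E_{i+1}$. Since $E_1=E$, every $E_i$ is a support, and $E_i\to E$.

For large $i$ only the strips of height at most $N$ remain. The tree-depth of $E_i$ is then bounded in terms of $N$, $c$ and the schema. Again (F3) gives a contradiction. ∎

Proposition 1 gives no polynomial bound on the size of the band. For MSO-definable queries a pumping argument does. The proof is in the Appendix.

**Proposition 2.** *If $\Pi$ is unbounded and MSO-definable, a critical band of length $N$ can be computed in time polynomial in $N$. If $\Pi$ is also one-way, the band can be chosen forward.* ∎

## 5. Causality and Reachability

### 5.1. Background on two graph problems

A *layered digraph of length $N$* has levels $V_0=\{s\},V_1,\dots,V_N=\{t\}$, and each of its arcs goes from one level to the next.

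The next lemma adapts known constructions: paths avoiding forbidden pairs [12, 16] for (a), and induced paths through a prescribed vertex [7, 14] for (b). The Appendix proves it in the form we need.

**Lemma 2.** *Given a graph $C$ and numbers $k\ge2$ and $N\ge4k+1$, the following can be constructed in time polynomial in $|C|+N$.*

*(a) A layered digraph $G$ of length $N$, a set $A$ of arcs, and $\alpha\in A$, such that $C$ has a $k$-clique iff, for some $F\subseteq A$, there is an $s$–$t$ path in $G-F$ but none in $G-F-\alpha$. Moreover, each arc of $A$ has a private endpoint, different for different arcs, such that every $s$–$t$ path through that endpoint uses the arc.*

*(b) An undirected graph $K$ with vertices $a,a',z$, such that $C$ has a $k$-clique iff, for some vertex set $W$, there is an $a$–$a'$ path in $K-W$ but none in $K-W-z$.* ∎

### 5.2. Directed reachability from bands

A *link at level $i$* of a band $M$ is a tuple with elements of grades $i-1$ and $i$. Consider bit vectors $b=(b_0,\dots,b_N)$ with $b_0=1$ and $b_N=0$. Such a vector *drops at $i$* if $b_{i-1}=1$ and $b_i=0$. Let $\theta^b$ be the tuple obtained from $\theta$ by replacing each graded $x$ with $(x,b_{\lambda(x)})$. For a set $L$ of links, define
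$$\mathrm{Rail}(M,L)=\{\theta^b \mid \theta\in M,\text{ and if }\theta\in L\text{ then }b\text{ does not drop at the level of }\theta\}.$$
The bit $1$ will stand for "reachable from the source".

**Definition 5.** The pair $(M,L)$ is a *taut band* if $M$ is a support and $\mathrm{Rail}(M,L)$ is not. ∎

A level may have many links in $L$, whereas causality deletes tuples individually. The next lemma removes this obstacle.

**Lemma 3.** *From a taut band one can compute, in polynomial time, a taut band of the same length whose set $L$ has exactly one link at each level.*

**Proof:** We treat the levels $i=1,\dots,N$ in turn. Let $\beta$ be the vector with ones before position $i$ and zeros from position $i$ on.

Remove links of level $i$ from $L$, one at a time, as long as the pair stays taut. They cannot all be removed, since then $x\mapsto(x,\beta_{\lambda(x)})$ would map $M$ into $\mathrm{Rail}(M,L)$. So we reach a set $L$ and a link $e\in L$ of level $i$ such that
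$$R=\mathrm{Rail}(M,L)\ \text{ is not a support},\qquad M'=R\cup\{e^\beta\}\ \text{ is a support}.$$

Make $M'$ a band by giving $(x,\beta_{\lambda(x)})$ the grade $\lambda(x)$. All other elements are fixed, including the second copy of $x$. Put
$$L'=M'\cap\{\theta^\beta\mid\theta\in L\}.$$
This set has one link at level $i$, and as many links as $L$ at every other level.

We show that $\mathrm{Rail}(M',L')\to R$, which makes $(M',L')$ taut. Map $((x,\beta_{\lambda(x)}),\varepsilon)$ to $(x,\varepsilon)$, and keep the fixed elements of $M'$. A tuple of $\mathrm{Rail}(M',L')$ has the form $(\theta^b)^{b'}$ with $\theta^b\in M'$. Its image is $\theta^d$, where $d_j=b'_j$ if $b_j=\beta_j$, and $d_j=b_j$ otherwise. In particular, $d_0=1$ and $d_N=0$.

Suppose $\theta^d\notin R$. Then $\theta\in L$, and $d$ drops at the level $j$ of $\theta$.

- If $b_{j-1}\ne\beta_{j-1}$, then $b_{j-1}=1$ and $\beta_{j-1}=\beta_j=0$. Also $b_j\in\{\beta_j,d_j\}=\{0\}$.
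- If $b_j\ne\beta_j$, then $b_j=0$ and $\beta_{j-1}=\beta_j=1$. Also $b_{j-1}\in\{\beta_{j-1},d_{j-1}\}=\{1\}$.

In both cases $b$ drops at $j\ne i$, contradicting $\theta^b\in M'$. So $b$ agrees with $\beta$ at $j-1$ and $j$. But then $\theta^b\in L'$ and $b'$ drops at $j$, contradicting $(\theta^b)^{b'}\in\mathrm{Rail}(M',L')$.

A round adds at most one fixed element per graded element, and does not increase the number of graded elements. As the schema is fixed, all instances have polynomial size. All tests take polynomial time by (F1). ∎

**Proposition 3.** *Given a taut band and a layered digraph $G$ of the same length, one can compute in polynomial time an instance $D$ with distinct tuples $e_\gamma$, one for each arc $\gamma$, such that for every set $F$ of arcs,*
$$D\setminus\{e_\gamma\mid\gamma\in F\}\text{ is a support}\iff G-F\text{ has an }s\text{–}t\text{ path}.$$

**Proof:** By Lemma 3, assume $L=\{e_1,\dots,e_N\}$ with $e_i$ at level $i$. Keep the fixed elements, and create an element $(x,v)$ for each graded $x$ and each $v\in V_{\lambda(x)}$. Let $D$ contain:

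- the tuples of $M$ without graded elements;
- for each $v\in V_i$, a copy of every tuple whose graded elements all have grade $i$;
- for each arc $\gamma$ from $V_{i-1}$ to $V_i$, a copy of every link of level $i$.

In the last case, let $e_\gamma$ be the copy of $e_i$.

An $s$–$t$ path in $G-F$ carries a copy of $M$, which is a support. If there is no such path, map $(x,v)$ to $(x,1)$ when $v$ is reachable from $s$ in $G-F$, and to $(x,0)$ otherwise. No remaining $e_\gamma$ belongs to an arc from a reachable to an unreachable vertex. The map is therefore a homomorphism into $\mathrm{Rail}(M,L)$, which is not a support. ∎

### 5.3. Stretching a band

Let $M$ be a band of length $2n$ that is a support. List its unary tuples on inner elements as $u_1,\dots,u_w$. Write $u_i^v$ for the copy of $u_i$ at a vertex $v$ of $H$.

Given labels $\kappa(v)\in\{0,\dots,w\}$ with $\kappa(s)=\kappa(t)=0$, let $M[H,\kappa]$ be $M[H]$ without the tuples $u_i^v$ for which $i\le\kappa(v)$. The following is immediate from the definitions.

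> **(∗)** Suppose a map $\varphi$ between labelled graphs preserves the terminals, sends adjacent vertices to equal or adjacent vertices, and increases no label. Then $(x,v)\mapsto(x,\varphi(v))$ is a homomorphism between the lifts.

For a word $\omega$, let $M[\omega]$ be the lift to the path from $s$ to $t$ whose vertex labels spell $\omega$. Exponents in words denote repetition. For $m\ge1$, put
$$M_{j,m}=M[\,0\,(j\,0)^m\,].$$
Number the vertices of this path $0,\dots,2m$, and call the set of elements $(x,p)$ *column $p$*. The map $x\mapsto(x,\lambda(x))$ shows that $M_{0,n}$ is a support.

**Lemma 4.** *If $M_{j,m}$ is a support and $M_{j,m+1}$ is not, then $M_{j,m}$, graded by columns and with $L$ the set of all its links, is a taut band of length $2m$.*

**Proof:** Map $((x,p),1)$ to $(x,p)$, and $((x,p),0)$ to $(x,p+2)$. This preserves labels. Column $0$ has only the bit $1$, and column $2m$ only the bit $0$, so the ends go to the ends.

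A tuple within one column goes into one column. A link between columns $p-1$ and $p$ occurs with bits $(1,1)$, $(0,0)$ or $(0,1)$. It goes to columns $(p-1,p)$, $(p+1,p+2)$ or $(p+1,p)$, respectively, and these are adjacent. Hence $\mathrm{Rail}(M_{j,m},L)\to M_{j,m+1}$. ∎

For one-way programs, stretching fails after polynomially many steps.

**Proposition 4.** *Let $\Pi$ be one-way. From a forward critical band $M$ of length $2n$ one can compute, in time polynomial in $|M|+n$, a taut band of length at least $2n$.*

**Proof:** Let $g$ be the number of graded elements, let $c$ be as in Lemma 1, and put $m=n+(c+2)(2g+1)$. By Lemma 4, it suffices to show that $M_{0,m}$ is not a support, since we can then test $M_{0,n},\dots,M_{0,m}$ in turn.

Suppose it is a support. By Lemma 1, it contains a support $E$ in which every element is reachable from a set of at most $c$ roots. Take a directed walk from a root to a graded element of $E$, and consider its longest suffix of graded elements.

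This suffix projects to a walk among the graded elements of $M$. They span no cycle, so the suffix has fewer than $g$ arcs. It starts at a root or just after a fixed element. In the second case it starts at a copy of a non-inner element, hence in column $0$ or $2m$.

Thus $E$ meets only columns within distance $g$ of at most $c+2$ columns, and misses some column $p$ with $0<p<2m$. Sending earlier columns to $s$ and later ones to $t$ maps $E$ into the split of $M$. This contradicts criticality. ∎

For typed programs stretching may never fail. In that case we simulate undirected reachability under vertex deletions.

**Proposition 5.** *Let $\Pi$ be typed. Given a critical band $M$ of length $2n$ and an undirected graph $K$ with distinct vertices $a,a'$, one can compute, in time polynomial in $|M|+n+|K|$, one of the following:*

*(i) a taut band of length at least $2n$;*

*(ii) an instance $D$ with distinct tuples $e_v$, one for each vertex $v$ of $K$, such that for every vertex set $W$, the instance $D\setminus\{e_v\mid v\in W\}$ is a support iff $K-W$ has an $a$–$a'$ path.*

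**Proof:** Consider an element that has no unary tuple and is not a constant of $\Pi$. By induction on derivations, a typed program never binds a variable to it. So the tuples containing it can be deleted without affecting the answer.

This applies to all of column $1$ of $M_{w,n}$. What remains maps into the split of $M$, so $M_{w,n}$ is not a support. Since $M_{0,n}$ is one, we can find $j$ such that, with $j'=j+1$, the instance $M_{j,n}$ is a support and $M_{j',n}$ is not.

Let $h$ be the number of vertices of $K$. If $M_{j,hn}$ is not a support, Lemma 4 applies to some $m$ with $n\le m<hn$, and we obtain (i).

Otherwise, start with the word $0(j0)^{hn}$ and replace its $n$ blocks $(j0)^h$ by $j'0$, one at a time. The first word gives a support and the last does not. We thus find words $\mu,\nu$, with $\mu$ ending in $0$, such that
$$M[\mu\,(j0)^h\,\nu]\ \text{ is a support},\qquad M[\mu\,j'0\,\nu]\ \text{ is not}.\tag{1}$$

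Build a labelled graph $(H,\kappa)$ as follows.

- Subdivide every edge of $K$ once. Label the original vertices $j$ and the new ones $0$.
- Add a path labelled $\mu$ from $s$ to a vertex $s'$, and join $s'$ to $a$.
- Add a path labelled $0\nu$ from a vertex $t'$ to $t$, and join $a'$ to $t'$.

Put $D=M[H,\kappa]$ and $e_v=u_{j'}^v$. Deleting $e_v$ amounts to raising the label of $v$ to $j'$.

Suppose $K-W$ has a simple $a$–$a'$ path, with $\ell\le h$ vertices. Then the relabelled graph contains an $s$–$t$ path labelled $\mu(j0)^\ell\nu$. The path labelled $\mu(j0)^h\nu$ maps onto it by collapsing the first $h-\ell$ pairs $j0$ after $\mu$ to $s'$. By (∗) and (1), the instance is a support.

Suppose there is no such path. Let $S$ be the set of vertices of the subdivided $K$ that are reachable from $a$ while avoiding $W$, with $S=\emptyset$ if $a\in W$. Map $H$ to the path labelled $\mu\,j'0\,\nu$, keeping the two added paths in place. Send $S$ to $s'$, send $W$ to the vertex between $s'$ and $t'$, and send the rest of the subdivided $K$ to $t'$.

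No edge joins $S$ to that rest. Also $a\in S\cup W$ and $a'\notin S$. So the conditions of (∗) hold, and by (1) the instance is not a support. ∎

### 5.4. Complexity of causality

**Proof of Theorem 1:** (a) Suppose $\Pi$ is equivalent to a UCQ with at most $r$ atoms per disjunct. Then $\tau$ is a cause iff there is $\Delta\subseteq D^n$, with $|\Delta|\le r$, such that $D^x\cup\Delta$ is a support and $D^x\cup(\Delta\setminus\{\tau\})$ is not. All such sets can be tried.

For (b) and (c), take a Clique input $(C,k)$ with $2\le k\le|V(C)|$, and put $n=2k+1$. Suppose we have a critical band $M$ of length $2n$, forward in the one-way case. Apply Proposition 4 in the one-way case. In the typed case, apply Proposition 5 to the graph $K$ of Lemma 2(b). There are two possible outcomes.

- We obtain a taut band of length $N\ge2n>4k+1$. Apply Proposition 3 to the digraph of Lemma 2(a). Make exactly the tuples $e_\gamma$ with $\gamma\in A$ endogenous, and put $\tau=e_\alpha$.
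- We obtain the instance in Proposition 5(ii). Make exactly the tuples $e_v$ endogenous, and put $\tau=e_z$.

In either case $\tau$ is an actual cause iff $C$ has a $k$-clique. The construction takes time polynomial in $|M|+|C|$.

(b) The band exists by Proposition 1. Being critical and being forward are decidable, so exhaustive search finds it in time bounded by a computable function of $k$. A polynomial algorithm for $\mathcal{CDP}(\Pi)$ would therefore solve Clique in time $f(k)|C|^{O(1)}$.

(c) By Proposition 2, the whole reduction takes polynomial time. Membership in NP follows by guessing $\Gamma$ and using (F1). ∎

**Proof of Theorem 2:** The upper bounds are proved in the same way, with $r$ bounding the number of variables per disjunct.

For the lower bounds, let $u_1,\dots,u_w$ in Section 5.3 list the inner *elements* of $M$. Removing $u_i^v$ now means deleting the element $(u_i,v)$ with all its tuples. Observation (∗) and Lemma 4 are unchanged.

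The proof of Proposition 5 used typedness only to discard column $1$ of $M_{w,n}$, and that column is now empty. So the proposition holds for every $\Pi$, with elements $e_v$ in outcome (ii). This gives the reduction for that outcome.

In outcome (i), construct $D$ as before. For each $\gamma\in A$, choose an element $(x,v)$ of $e_\gamma$ such that $v$ is the private endpoint of $\gamma$. One exists because $e_\gamma$ is a copy of a link. Make exactly these elements endogenous, and let $\tau$ be the one chosen for $\alpha$.

Deleting the elements chosen for $F\subseteq A$ deletes every $e_\gamma$ with $\gamma\in F$. It also leaves intact the copy of $M$ along any $s$–$t$ path of $G-F$, since that path avoids the private endpoints of $F$. So the equivalence in Proposition 3 persists. Propositions 1 and 2 finish the proof as above. ∎

The argument also gives a necessary condition for tractable tuple causality, with no syntactic restriction.

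**Proposition 6.** *Assume FPT ≠ W[1], and let $\Pi$ be any Boolean Datalog query with $\mathcal{CDP}(\Pi)$ in PTIME. Then, for all sufficiently large $n$ and every band $M$ of length $2n$ that is a support, all the instances $M_{0,m}$ with $m\ge n$ are supports.*

**Proof:** Otherwise Lemma 4 gives arbitrarily long taut bands. Given $k$, find one of length at least $4k+1$ by exhaustive search. Proposition 3 and Lemma 2(a) then solve Clique in time $f(k)|C|^{O(1)}$. ∎

## 6. Discussion and Conclusions

For typed and one-way Datalog, and assuming FPT ≠ W[1], the queries equivalent to UCQs are the only ones with tractable tuple causality. For element causality this is true of all of Datalog. The criterion is effective wherever boundedness is decidable, as it is for monadic programs [9] and unions of conjunctive regular path queries [4].

### 6.1. Abduction and responsibility

Actual causes are the relevant hypotheses of the abduction problem with background $\Pi\cup D^x$, hypotheses $D^n$ and observation $\mathit{ans}$ [5, Proposition 3]. The lower bounds of Theorem 1 therefore hold for abductive relevance, for the same programs. A tuple has positive responsibility exactly when it is a cause, so they also hold for approximating responsibility within any multiplicative factor.

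### 6.2. Limits of the classification

Exogenous tuples are needed in Theorem 1. The query "there is a directed cycle" is one-way and unbounded. Yet when all tuples are endogenous, its causes are simply the edges on directed cycles.

We have not classified tuple causality for programs that are neither typed nor one-way. For those, Proposition 6 is only a necessary condition. We also do not know whether MSO-definability can be removed from part (c) of the theorems. It is used only to construct critical bands in polynomial time.

## Appendix A. Proofs of Results

**Proof of Proposition 2:** A *part* of an instance is given by a set $I$ of elements and a boundary list $B$ of distinct elements outside $I$, such that every tuple meeting $I$ lies within $I\cup B$. The part consists of those tuples.

We use the recognizability of MSO properties [10]. Fix an MSO sentence and a bound on the length of boundaries. Then parts fall into finitely many classes, such that replacing a part by a fresh copy of one in the same class, glued along the boundary, preserves the truth of the sentence. Elements named in the sentence occupy the first positions of every boundary.

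Let $\mathcal K$ be the class of minimal supports, with the set $Z_0$ of constants of $\Pi$ named. In the one-way case, let $\mathcal K$ instead consist of the minimal supports that are forests over a named set $Z_0$ of at most $c$ elements. Both classes are MSO-definable. By (F2) or Lemma 1, $\mathcal K$ has arbitrarily large members of bounded tree-width, since otherwise $\Pi$ would be bounded.

*Pumping.* Take such a member, with a rooted binary tree decomposition of bounded width that has $Z_0$ in every bag. A node $u$ defines a part whose boundary is its bag, and whose interior $I_u$ consists of the other elements in bags below $u$. The size of this part is at most twice that of the larger child's part, plus a constant. Hence, in a large enough member, there are nodes $u$ above $v$ whose parts have different sets of tuples but lie in the same class.

Put $Y=I_u\setminus I_v$, and let $\sigma\ne\emptyset$ be the set of tuples that meet $Y$ but not $I_v$. Repeatedly replace the innermost copy of the part at $v$ by a copy of the part at $u$. This gives instances $M_r\in\mathcal K$ of size $O(r)$. Each consists of an outer portion, consecutive copies $\sigma_1,\dots,\sigma_r$ of $\sigma$ with new elements $Y_1,\dots,Y_r$, and an innermost part.

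Let $B_0,\dots,B_r$ be the successive boundaries. Each entry $B_i[p]$ lies in $Y_i$ or equals $B_{i-1}[\pi(p)]$, where $\pi$ is a partial injection independent of $i$. Some power of $\pi$ is idempotent, and hence is the identity on its domain. After grouping consecutive copies, we may therefore assume that $B_i\subseteq Z\cup Y_i$ for $i\ge1$, where $Z\supseteq Z_0$ consists of elements that keep their positions in all boundaries.

For $i\ge2$, every tuple of $\sigma_i$ now meets $Y_i$ and lies within $Z\cup Y_{i-1}\cup Y_i$. For $2\le i<r$, increasing the indices by one while fixing $Z$ maps $\sigma_i$ onto $\sigma_{i+1}$. The outer portion meets no $Y_i$, and the innermost part can meet only $Y_r$.

*The band.* Take $r=3N+1$. Give the elements of $Y_i$ the grade $\min(|i-N-1|,N)$, and fix all other elements. This is a band, computable in time polynomial in $N$ from the fixed pieces above.

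The graded elements on the $s$-side of its split come from $Y_2,\dots,Y_{2N}$, and the tuples containing them come from $\sigma_2,\dots,\sigma_{2N}$. Map this side into $M_r$ by increasing the indices by $N$. Map the $t$-side by projection. Both maps keep the fixed elements, and both avoid $Y_{N+1}$. So the split maps into a proper subinstance of the minimal support $M_r$, and the band is critical.

*The one-way case.* Graded elements lie outside $Z_0$, so they span no cycle. Suppose an arc leads from a fixed element $z$ to an inner element. Its tuple lies in some $\sigma_i$ with $i\ge2$, so $z\in Z$. For every $r$, the shifts of this tuple give $r-1$ distinct tuples $\theta$ of $M_r$ with first argument $z$ and another argument outside $Z_0$.

Let $I_\theta$ be the set of elements reachable from the non-first arguments of $\theta$ by directed paths, possibly of length zero, that avoid $Z_0$. Since $M_r$ is a forest over $Z_0$, these sets are non-empty, pairwise disjoint, and do not contain $z$. Each is the interior of a part with boundary $Z_0\cup\{z\}$.

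For large $r$, two of these parts lie in the same class. Replacing one by a copy of the other gives a member of $\mathcal K$. Folding the copy onto its original maps that member into a proper subinstance, contradicting minimality. So the band is forward. ∎

**Proof of Lemma 2:** Let $i,j$ range over $1,\dots,k$, and $v,w$ over the vertices of $C$. Say that $(i,v)$ *clashes* with $(j,w)$ if either $i=j$ and $v\ne w$, or $i\ne j$ and $vw$ is not an edge. As $C$ has no loops, it has a $k$-clique iff there are $v_1,\dots,v_k,w_1,\dots,w_k$ such that no $(i,v_i)$ clashes with any $(j,w_j)$.

(a) Take vertices $a_0=s,a_1,\dots,a_k$ and $b_0,\dots,b_k$, with arcs
$$a_{i-1}\to p_{i,v}\to a_i,\qquad \alpha:\ a_k\to b_0,\qquad b_{j-1}\to q_{j,w}\to b_j.$$
This digraph is layered, with $b_k$ at level $4k+1$. Extend it by a path, possibly empty, from $b_k$ to $t$ at level $N$. For every clash, add a *shortcut* from $p_{i,v}$ to $q_{j,w}$: a path with a fresh vertex on each intermediate level.

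Let $A$ consist of $\alpha$, the arcs $a_{i-1}\to p_{i,v}$, and the arcs $q_{j,w}\to b_j$. Their private endpoints are $b_0$, $p_{i,v}$ and $q_{j,w}$, respectively.

Suppose $G-F$ has an $s$–$t$ path, and all such paths use $\alpha$. A path through $\alpha$ uses no shortcut, so it visits some $p_{i,v_i}$ for each $i$ and some $q_{j,w_j}$ for each $j$. A clash among these would give a path avoiding $\alpha$. So $C$ has a $k$-clique.

Conversely, given clash-free choices, keep from $A$ only $\alpha$ and the arcs of the chosen vertices. There is a path through $\alpha$. A path avoiding $\alpha$ must take a shortcut from a chosen $p_{i,v}$ to an unchosen $q_{j,w}$, whose only outgoing arc has been deleted.

(b) Take vertices $z$, $l_0,\dots,l_k$ and $r_0,\dots,r_{2k}$, with $z$ adjacent to $l_0$ and $r_0$. Add the following vertices:

- $L_{i,v}$, adjacent to $l_{i-1}$ and $l_i$;
- $R_{i,v}$, adjacent to $r_{i-1}$, $r_i$, and every $L_{i,v'}$ with $v'\ne v$;
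- $S_{j,w}$, adjacent to $r_{k+j-1}$, $r_{k+j}$, and to both $L_{i,v}$ and $R_{i,v}$ whenever $(i,v)$ clashes with $(j,w)$.

Put $a=l_k$ and $a'=r_{2k}$. A set $W$ as in the statement exists iff $z$ lies on an induced $a$–$a'$ path. Indeed, a shortest path in $K-W$ is induced, and conversely we can delete everything outside an induced path.

Clash-free choices give such a path, through the vertices $L_{i,v_i}$, $R_{i,v_i}$ and $S_{j,w_j}$.

For the converse, follow an induced $a$–$a'$ path outward from $z$ in both directions. Suppose its two halves have reached $l_{i-1}$ and $r_{i-1}$, with $i\le k$, through all the earlier $l$- and $r$-vertices. Turning back would create a chord, so they continue to some $L_{i,v}$ and $R_{i,v'}$. The absence of a chord forces $v=v'$; call this vertex $v_i$.

The next vertices must be $l_i$ and $r_i$. An $S$-vertex would be adjacent to both $L_{i,v_i}$ and $R_{i,v_i}$. Another $L$- or $R$-vertex would have a chord to $l_{i-1}$ or $r_{i-1}$.

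By induction, the left half ends at $a$ and the right half reaches $r_k$. From $r_{k+j-1}$ the path must continue to some $S_{j,w_j}$. It must then go to $r_{k+j}$, since any further $L$- or $R$-vertex would again create a chord. Finally, $S_{j,w_j}$ is adjacent to no $L_{i,v_i}$, so the choices are clash-free. ∎
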